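# Point Process Estimation with a Cube-Root Number of Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods compute a penalized maximum likelihood estimator of a point process by solving a sequence of least-squares problems with the same penalty. We ask how long this sequence must be. Let the design have rank $r$, and let the linear term plus the convex penalty have bounded sublevel sets. Given an upper bound on an initial gap, we show that $O(r^{1/3})$ exactly solved, nonnegative, weighted least-squares problems halve that bound. This improves on the square-root scaling of path-following methods, and it holds at every accuracy. The exponent is optimal for deterministic methods that access the penalty only through quadratic subproblems. In the worst case they need $\Omega(r^{1/3}/\log^{2/3}r)$ subproblems, even with arbitrary metrics and constant error per event. In contrast, if the subproblem keeps the sign constraint on the dual variables of the saddle point formulation, a damped Newton method converges globally at the universal rate $5/6$. All bounds count subproblems, not arithmetic operations.

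**Keywords** Point process · Proximal Newton method · Reweighted least squares · Saddle point problem · Oracle complexity

Event data in emission tomography, social networks and recommendation systems are often modeled by point processes whose intensity is linear in the parameter. Penalized maximum likelihood estimation then takes the form

$$\min_{x\in\mathbb R^n_+} f(x):=s^Tx+h(x)-\sum_{i=1}^m c_i\log(a_i^Tx),\tag{1}$$

with $a_i\in\mathbb R^n_+$, $c_i>0$ and a convex penalty $h$. Neither the likelihood nor its gradient is Lipschitz continuous. He, Harchaoui, Wang and Song [1] argued that this makes (1) harder than its Gaussian counterpart. They rewrote it as a saddle point problem and obtained an $O(1/t)$ rate with data-dependent constants.

This paper asks how much harder the problem is. Suppose that the Gaussian counterpart, nonnegative weighted least squares with the penalty $h$, can be solved. How many such solves does (1) cost? This count is the iteration complexity of proximal Newton methods [2], sequential quadratic programming [3] and Fisher scoring. We determine its worst-case exponent for deterministic methods. We also show that the saddle point formulation suggests a slightly different subproblem, for which the polynomial dependence on dimension disappears.

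**Related Work.** First-order methods with $O(1/t)$ guarantees for (1) include those of [1,4] and, without a penalty, the multiplicative gradient method [5]. The global bound for the proximal Newton method [2] is proportional to the initial error, which typically grows with the number of events. Path following gives square-root bounds in terms of the barrier parameter [6,7], the initial error [8] or, for linear programs, the rank [9]. To our knowledge, no high-accuracy bound with a smaller exponent was known for (1) with a general penalty.

Cube-root iteration counts are known for approximate flows and for $\ell_1$ and $\ell_\infty$ regression [10,11], for $\ell_p$ regression [12], for quasi-self-concordant losses [13,14], and for problems involving M-matrices [15]. These results do not cover (1). The logarithm is not quasi-self-concordant. Its Bregman divergence also grows only linearly, whereas iterative refinement requires superlinear growth [16, Sect. 1.5]. Lower bounds are known for particular interior-point schemes [17] and for ball oracles [13]. Ours allows every deterministic choice of quadratic subproblems.

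We borrow several tools. The energy argument and the averaging of low-width iterates come from [10,11]. Reweighting to reduce leverage scores comes from [18]; see also [12,16]. The divergence $R+1/R-2$ is used in Permenter's interior-point analysis [19]. The lower bound uses a resisting oracle [20] and vertex rounding in the style of [21].

**Main Contributions.** Let $r\le\min\{m,n\}$ be the rank of the design. The upper bounds below require Assumption 1 and exact solutions of the subproblems.

- With a one-sided squared loss in the subproblem, a Newton method with step $1/3$ contracts a bound on the error by $5/6$ per iteration, from any point of finite objective value (Theorem 1).
- With ordinary weighted least squares, and given a bound $\Lambda_1$ on the initial gap, $O(r^{1/3}\log(2+\Lambda_1/\epsilon))$ subproblems give error $\epsilon$. For count data, the dependence on $\log(1/\epsilon)$ is only additive (Theorem 2).
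- Every deterministic method that accesses $h$ only through convex quadratic subproblems in $x$ needs $\Omega(r^{1/3}/\log^{2/3}r)$ of them in the worst case (Theorem 3).

## 1 Point Process Models

### 1.1 Problem Statement

Let $A$ have rows $a_i^T$, and put $r=\operatorname{rank}A$, $N=\sum_ic_i$ and $c_{\min}=\min_ic_i$. Define $g(x)=s^Tx+h(x)$ on $\mathbb R^n_+$ and $g=+\infty$ elsewhere. Let $X=\operatorname{dom}g$ and $X^\circ=\{x\in X:Ax>0\}$.

**Assumption 1** *The function $g$ is closed and convex, its sublevel sets are bounded, and a point $x^1\in X^\circ$ is given.*

Problem (1) then has a minimizer $x^*\in X^\circ$, and we write $f^*=f(x^*)$. We consider three kinds of subproblem, all of which have solutions:

$$\begin{aligned}
&\text{least-squares call:}&&\min_x\ g(x)+\tfrac12\textstyle\sum_ip_i(b_i-a_i^Tx)^2,\\
&\text{censored call:}&&\min_x\ g(x)+\tfrac12\textstyle\sum_ip_i(b_i-a_i^Tx)_+^2,\\
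&\text{quadratic call (bounded }X\text{):}&&\min_x\ g(x)+\tfrac12x^TQx-b^Tx.
\end{aligned}$$

The method chooses the positive weights $p_i$, the vector $b$ and the matrix $Q\succeq0$, and it receives an exact minimizer. A least-squares call is a special quadratic call. Every call includes the constraint $x\ge0$.

### 1.2 Saddle Point Formulation

As in [1], $f(x)=\max_{y\ge0}\psi(x,y)$, where

$$\psi(x,y)=g(x)-y^TAx+\sum_ic_i\log y_i+\sum_ic_i(1-\log c_i).$$

The maximizer is $y_i(x)=c_i/a_i^Tx$. We measure progress by the gap

$$\Psi(x):=\psi(x,y(x))-\psi(x^*,y(x))=g(x)-g(x^*)+\sum_ic_i\Big(\frac{a_i^Tx^*}{a_i^Tx}-1\Big).\tag{2}$$

Since $\psi(x^*,y)\le f^*$, we have $f(x)-f^*\le\Psi(x)$. Optimality of $x^*$ gives

$$B(x):=g(x)-g(x^*)-\sum_ic_i\Big(\frac{a_i^Tx}{a_i^Tx^*}-1\Big)\ge0\qquad(x\in X).\tag{3}$$

Whenever a current point $\hat x\in X^\circ$ is fixed, we write

$$v_i(x)=\frac{a_i^Tx}{a_i^T\hat x},\qquad R_i=v_i(x^*),\qquad \varphi(R)=R+\frac1R-2\ge0.$$

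The functions $v_i$ are linear, and they are nonnegative on $X$. Comparing (2) and (3) gives

$$\Psi(\hat x)=B(\hat x)+\sum_ic_i\varphi(R_i).\tag{4}$$

A bound on the initial gap is usually easy to obtain.

**Proposition 1** *Under Assumption 1, suppose that $s>0$, $h\ge0$ and $x^1_j=N/(ns_j)$ for all $j$. Then $\Psi(x^1)\le2n(N+h(x^1))$.*

*Proof* We have $g(x^1)=N+h(x^1)$. By (3), $0\le s_jx_j^*\le g(x^*)\le2N+h(x^1)$. Hence $x^*\le n(2+h(x^1)/N)\,x^1$ coordinatewise. Substituting in (2) gives $\Psi(x^1)\le h(x^1)+n(2N+h(x^1))$. □

## 2 Newton-Type Algorithms for Point Process Models

### 2.1 A Contraction Lemma

Fix $\hat x\in X^\circ$. We call $(x,\eta)\in X\times\mathbb R^m$ a *response* if $0\le\eta_i\le v_i(x)$ for all $i$ and

$$g(x')\ge g(x)+\sum_ic_i(2-\eta_i)\big(v_i(x')-v_i(x)\big)\qquad\text{for all }x'\in X.\tag{5}$$

Both algorithms rest on the following lemma. It needs $\eta$ to be bounded only on average.

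**Lemma 1** *Let $\mathbb E$ denote the average over a finite list of responses. Suppose that $|\mathbb E\eta_i-1|\le\Gamma$ for all $i$, where $\Gamma\ge1$. Put $\alpha=1/(1+2\Gamma^2)$ and $x^+=(1-\alpha)\hat x+\alpha\,\mathbb Ex$. Then $x^+\in X^\circ$ and*

$$\Psi(x^+)\le\Big(1-\frac\alpha2\Big)\Psi(\hat x)+\alpha\sum_ic_i\,\mathbb E\big[(2-\eta_i)(v_i(x)-\eta_i)\big].$$

*Proof* Abbreviate $v_i=v_i(x)$. We have $v_i(x^+)\ge1-\alpha>0$ and $1/v_i(x^+)=1-\alpha u_i$, where

$$u_i=\frac{\mathbb Ev_i-1}{1+\alpha(\mathbb Ev_i-1)}.$$

Use (2), the convexity of $g$, and (5) with $x'=x^*$. This gives $\Psi(x^+)\le(1-\alpha)\Psi(\hat x)+\alpha\sum_ic_iJ_i$, where

$$\begin{aligned}
J_i&=\mathbb E[(2-\eta_i)(v_i-R_i)]+R_i-1-R_iu_i\\
&=\mathbb E[(2-\eta_i)(v_i-\eta_i)]-\mathbb E[(\eta_i-1)^2]+R_i(\delta_i-u_i),\qquad\delta_i:=\mathbb E\eta_i-1.
\end{aligned}$$

The map $t\mapsto t/(1+\alpha t)$ is increasing on $[-1,\infty)$, and $\mathbb Ev_i-1\ge\delta_i\ge-1$. Therefore

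$$\delta_i-u_i\le\frac{\alpha\delta_i^2}{1+\alpha\delta_i}\le\frac{\delta_i^2}{2\Gamma^2}.$$

By Jensen's inequality, the last two terms of $J_i$ sum to at most

$$\delta_i^2\Big(\frac{R_i}{2\Gamma^2}-1\Big)\le\Big(\frac{R_i}2-1\Big)_+\le\frac{\varphi(R_i)}2.$$

Finally, $\sum_ic_i\varphi(R_i)\le\Psi(\hat x)$ by (3) and (4). □

### 2.2 Censored Newton Algorithm

Write $y_i=\tau_iy_i(\hat x)$, and replace $\log\tau_i$ in $\psi$ by its second-order expansion at $1$. Up to a constant, the $i$-th term becomes $c_i[\tau_i(2-v_i(x))-\tau_i^2/2]$. Maximizing over $\tau_i\in\mathbb R$ gives $c_i(2-v_i(x))^2/2$, the usual proximal Newton model. Keeping the constraint $\tau_i\ge0$ gives $c_i(2-v_i(x))_+^2/2$ instead.

> **Algorithm 1** Censored Newton
>
> **Input:** $x^1\in X^\circ$. **For** $t=1,2,\dots$:
>
> 1. Compute $z^t\in\operatorname{argmin}_x\ g(x)+\frac12\sum_ic_i\big(2-a_i^Tx/a_i^Tx^t\big)_+^2$.
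> 2. Set $x^{t+1}=\frac23x^t+\frac13z^t$.

**Theorem 1** *Under Assumption 1, Algorithm 1 satisfies*

$$f(x^{t+1})-f^*\le\Psi(x^{t+1})\le(5/6)^t\,\Psi(x^1).$$

*Proof* Take $\hat x=x^t$ and $\eta_i=\min\{v_i(z^t),2\}$. The optimality condition for $z^t$ is (5). Moreover, $|\eta_i-1|\le1$ and $(2-\eta_i)(v_i(z^t)-\eta_i)=0$. Apply Lemma 1 to this single response with $\Gamma=1$. □

### 2.3 Reweighted Newton Algorithm

We now allow only least-squares calls. For weights $w_i\ge1$, let

$$x(w)\in\operatorname*{argmin}_x\ g(x)+\sum_i\frac{c_i}{2w_i}\big(2w_i-v_i(x)\big)^2.\tag{6}$$

Together with $\eta_i=v_i(x(w))/w_i$, this point is a response. The choice $w=\mathbf 1$ is the proximal Newton step, for which $\eta_i$ may be very large. We increase selected weights until $\eta$ is bounded on average. Since

$$(2-\eta_i)(v_i-\eta_i)=(2-\eta_i)\eta_i(w_i-1)\le w_i-1,\tag{7}$$

the price in Lemma 1 is at most $\alpha W(w)$, where $W(w):=\sum_ic_i(w_i-1)$.

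Define

$$\ell_i(w)=\max\Big\{v_i(z)^2:\ z\in\mathbb R^n,\ \sum_jc_jv_j(z)^2/w_j\le1\Big\}.$$

The numbers $c_i\ell_i(w)/w_i$ are the leverage scores of a row rescaling of $A$. They lie in $[0,1]$ and sum to $r$. They are computed by linear algebra, without access to $h$.

> **Algorithm 2** One epoch of Reweighted Newton
>
> **Input:** $\hat x\in X^\circ$ and a positive number $\Lambda\ge\Psi(\hat x)$.
>
> Set $\lambda=\max\{\Lambda/(16r),\,c_{\min}\}$, $T=\lceil(\Lambda/\lambda)^{1/3}\rceil$, $\alpha=1/(1+2\cdot84^2)$ and $w=\mathbf 1$.
>
> **For** $t=0,1,\dots,2T$:
>
> 1. While some $i$ satisfies $\lambda\ell_i(w)\ge4w_i^2$, double $w_i$.
> 2. Set $w^t=w$, $z^t=x(w^t)$ and $\eta_i^t=v_i(z^t)/w_i^t$.
> 3. For every $i$ with $\eta_i^t>12$, set $w_i=v_i(z^t)/6$.
>
> Let $\mathcal G=\{t:\max_i\eta_i^t\le24T\}$.
>
> **Output:** $x^+=(1-\alpha)\hat x+\alpha|\mathcal G|^{-1}\sum_{t\in\mathcal G}z^t$ and $\Lambda^+=(1-\alpha/4)\Lambda$.

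**Theorem 2** *Under Assumption 1, Algorithm 2 is well defined and $\Psi(x^+)\le\Lambda^+$. Start from $x^1$ and a known bound $\Lambda_1\ge\Psi(x^1)$, and repeat epochs until $\Lambda\le\epsilon$. The resulting point has $f(x)-f^*\le\epsilon$. For an absolute constant $C$, the number of least-squares calls is at most*

$$C\min\Big\{r^{1/3}\log\Big(2+\frac{\Lambda_1}{\epsilon}\Big),\ \ r^{1/3}\log\Big(2+\frac{\Lambda_1}{r\,c_{\min}}\Big)+\log\Big(2+\frac{c_{\min}}{\epsilon}\Big)\Big\}.$$

The proof is in Appendix A.

**Remark 1** For integer counts, in the setting of Proposition 1, the number of calls is

$$O\Big(r^{1/3}\log\big(2n(N+h(x^1))\big)+\log(2+1/\epsilon)\Big).\tag{8}$$

This bound involves no condition number of $A$ and no lower bound on the fitted intensities.

**Remark 2** The proof uses that every call returns a point with $Ax\ge0$. It therefore gives no cube-root bound on the number of linear systems needed for linear programming.

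## 3 Lower Complexity Bound

A *deterministic quadratic method* knows $A,c,s,x^1$ and $\Lambda_1$. It learns about $h$ only through adaptively chosen quadratic calls, and it may compute without restriction between calls. If a call has several minimizers, any of them may be returned.

This class contains proximal Newton and quasi-Newton methods, proximal path following, Composite Mirror Prox with the Euclidean setup, and Algorithm 2.

**Theorem 3** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $m=n\ge n_0$, $A=I$, $c=\mathbf 1$, $s=0$, $x^1=\mathbf 1$ and $\Lambda_1=8n$. For every deterministic quadratic method making at most*

$$\gamma\,n^{1/3}/\log^{2/3}n$$

*calls, there is a polytope $K$ with $\mathbf 1\in K\subset\{x\ge0:\|x\|_1\le8n\}$ such that, when $h$ is the indicator function of $K$, valid answers to the calls lead to an output with $f(x)-f^*>n/3$.*

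The proof is in Appendix B. It constructs two polytopes that give identical answers and whose optimal values differ by more than $n/3$. Thus estimating the optimal value is also hard.

**Remark 3** These instances satisfy Assumption 1 and $\Psi(x^1)\le8n$. Theorem 2 therefore solves them to error $n/3$ in $O(n^{1/3})$ calls, and the two bounds agree up to a factor $O(\log^{2/3}n)$. Rectangular instances with $r=\min\{m,n\}$ follow by splitting rows and their weights, or by adding variables that $h$ fixes at zero.

**Remark 4** A censored call is a least-squares problem with $m$ additional nonnegative slack variables. By Theorem 1, a constant number of censored calls solves the same instances to error $n/3$. Theorem 3 thus concerns quadratic subproblems in the original variable. It does not cover randomized methods, non-quadratic proximal setups, or methods that use an explicit description of $h$.

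## 4 Applications

We specialize (8) to the three models of [1], assuming $s>0$ and nonzero rows $a_i$.

**Poisson Imaging.** With a total variation penalty, (6) is a nonnegative weighted Gaussian reconstruction with the same regularizer and a linear term. Up to the logarithms in (8), $\min\{m,n\}^{1/3}$ such reconstructions give the Poisson estimator. The photon count enters only through a logarithm.

**Social Network Estimation.** The $\ell_1$-penalized Hawkes likelihood with $p$ users separates into $p$ problems with $p+1$ unknowns each. The penalty is linear on the orthant and can be absorbed into $s$. A user with $N$ events needs $O(p^{1/3}\log(2pN)+\log(2+1/\epsilon))$ nonnegative least-squares calls.

**Temporal Recommendation System.** Each observed user-item pair contributes at most two to the rank. With $P$ observed pairs and nuclear norm penalties, (8) holds with $r\le2P$.

In each case, Theorem 1 needs only logarithmically many censored calls.

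## 5 Conclusion

For deterministic methods, the worst-case cost of a penalized point process likelihood is $r^{1/3}$ Gaussian problems, up to logarithmic factors. Keeping the dual sign constraint in the subproblem reduces this to a logarithmic number. The constants in Theorems 2 and 3 are large, and we have neither optimized them nor tested the algorithms numerically. Whether randomization can lower the exponent $1/3$ is left open.

## A Convergence Analysis of Reweighted Newton

Fix one epoch. Define

$$G_w(x)=g(\hat x)-g(x)+\sum_ic_i\Big(2v_i(x)-\frac{v_i(x)^2}{2w_i}-\frac32\Big),\qquad E(w)=\max_{x\in X}G_w(x).$$

The maximum is attained at $x(w)$. The functions $G_w$, $E$ and $\ell_i$ are nondecreasing in $w$, and $\ell_i(\kappa w)=\kappa\ell_i(w)$ for $\kappa>0$. The algorithm only increases weights.

Optimality of $x(w)$ gives, for $x\in X$,

$$E(w)-G_w(x)\ge\frac12\sum_j\frac{c_j}{w_j}\big(v_j(x(w))-v_j(x)\big)^2.$$

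By the definition of $\ell_i$, it follows that

$$\big(v_i(x(w))-v_i(x)\big)^2\le2\ell_i(w)\big(E(w)-G_w(x)\big).\tag{9}$$

**Lemma 2** *For $w\ge\mathbf 1$, we have $0\le G_w(\hat x)\le E(w)\le2\Lambda+2W(w)$.*

*Proof* The lower bound follows from $v_i(\hat x)=1$. By (3),

$$g(\hat x)-g(x)\le B(\hat x)-\sum_ic_i\frac{v_i(x)-1}{R_i}.$$

Maximizing separately over each $v_i\ge0$ gives

$$E(w)\le B(\hat x)+\sum_ic_i\Big[\frac{w_i}2\Big(2-\frac1{R_i}\Big)_+^2+\frac1{R_i}-\frac32\Big].$$

First take $w_i=1$. If $R_i\ge1/2$, the bracket equals $\varphi(R_i)/(2R_i)\le\varphi(R_i)$. If $R_i<1/2$, it equals $1/R_i-3/2$, which is at most $2\varphi(R_i)$ because $2R_i+1/R_i\ge5/2$. A general $w_i$ adds at most $2(w_i-1)$. Now use (4). □

**Lemma 3** *Step 1 always terminates. Throughout the epoch, $W(w)\le\Lambda/4$ and $E(w)\le5\Lambda/2$.*

*Proof* Let $S$ be the sum of $c_iw_i^{\rm new}$ over all updates made so far in Step 3.

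Consider the indices whose latest update was in Step 1. By monotonicity of $\ell_i$, they satisfy $w_i^2\le\lambda\ell_i(w)$. Over these indices,

$$\sum c_iw_i\le\lambda\sum c_i\ell_i(w)/w_i\le\lambda r.$$

If $\lambda=c_{\min}$, Step 1 makes no update, because $\lambda\ell_i(w)\le w_i$. Otherwise $\lambda r=\Lambda/16$. In both cases $W\le S+\Lambda/16$. Since $S$ is constant during Step 1, that step terminates.

An update in Step 3 more than doubles $w_i$. It therefore increases $G_w(z^t)$ by at least

$$\frac{c_iv_i(z^t)^2}{4w_i^t}=\frac{c_i\cdot6w_i^{\rm new}\cdot\eta_i^t}{4}\ge18c_iw_i^{\rm new}.$$

Summing over updates and using Lemma 2, we obtain

$$18S\le E(w)\le2\Lambda+2S+\Lambda/8.$$

Hence $S\le17\Lambda/128$ and $W\le\Lambda/4$. The bound on $E$ follows from Lemma 2. □

**Lemma 4** *We have $|\mathcal G|\ge T$, and $\sum_{t\in\mathcal G}\eta_i^t\le84|\mathcal G|$ for every $i$.*

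*Proof* Write $E_t=E(w^t)$. Step 1 ensures $\lambda\ell_i(w^t)<4(w_i^t)^2$. For $t\ge1$, Step 3 ensures $v_i(z^{t-1})\le12w_i^t$, and monotonicity gives $G_{w^t}(z^{t-1})\ge E_{t-1}$. Thus (9) yields

$$\max_i\eta_i^t\le12+\sqrt{8(E_t-E_{t-1})/\lambda}.$$

The $2T$ increments $E_t-E_{t-1}$ are nonnegative and sum to at most $5\Lambda/2$. At least $T$ of them are at most $5\Lambda/(2T)$. For these $t$, the inequality $\Lambda/\lambda\le T^3$ gives $\max_i\eta_i^t\le12+\sqrt{20}\,T\le24T$. This proves the first claim.

Next we show, by induction over the updates after the first call, that $w\le8T^3w^0$. While this holds,

$$\lambda\ell_i(w)\le32T^3(w_i^0)^2.$$

An update in Step 1 then gives $w_i^{\rm new}\le\sqrt{32T^3}\,w_i^0\le8T^3w_i^0$. For Step 3, apply (9) with $x=\hat x$:

$$(v_i(z^t)-1)^2\le5\Lambda\,\ell_i(w^t)\le160T^6(w_i^0)^2.$$

Hence $w_i^{\rm new}\le(1+13T^3)w_i^0/6\le8T^3w_i^0$, and the induction is complete.

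Step 3 multiplies $w_i$ by $\eta_i^t/6$. Consequently,

$$\sum_{t:\,\eta_i^t>12}\log(\eta_i^t/6)\le\log(8T^3)\le3\log(4T).$$

For $2\le\zeta\le4T$ we have $\zeta/\log\zeta\le4T/\log(4T)$. So the values $\eta_i^t>12$ with $t\in\mathcal G$ sum to at most $72T\le72|\mathcal G|$. The other values with $t\in\mathcal G$ sum to at most $12|\mathcal G|$. □

*Proof of Theorem 2* Apply Lemma 1 with $\Gamma=84$ to the responses indexed by $\mathcal G$. By (7) and Lemma 3,

$$\Psi(x^+)\le(1-\alpha/2)\Lambda+\alpha\Lambda/4=\Lambda^+.$$

An epoch makes $2T+1$ calls, where $T=\lceil\min\{16r,\Lambda/c_{\min}\}^{1/3}\rceil$, and $\Lambda$ decreases geometrically. This gives the first bound.

For the second bound, divide the epochs into three groups. There are $O(\log(2+\Lambda_1/(rc_{\min})))$ epochs with $\Lambda\ge rc_{\min}$, each making $O(r^{1/3})$ calls. The calls in epochs with $c_{\min}\le\Lambda<rc_{\min}$ are bounded by a geometric sum of size $O(r^{1/3})$. The remaining $O(\log(2+c_{\min}/\epsilon))$ epochs make three calls each. □

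## B Proof of the Lower Bound

The adversary keeps a hidden point that is large in every coordinate. It answers calls using decoys that are small in almost every coordinate. After each call it adds one spike to the hidden point, chosen so that the answer would remain optimal if the hidden point belonged to the polytope.

Vectors in $\mathbb R^U$ are extended by zeros, and $\mathbb B(U)=[-1,1]^U$. The decoys come from the following lemma.

**Lemma 5** *Let $|U|\le n$ and $k\ge1$. Let $M\succeq0$ be a matrix on $\mathbb R^U$ with diagonal entries at most $q$. Let $V\subset\mathbb R^U$ be a subspace of codimension at most $3k$, orthogonal to $\mathbf 1_U$. Then there is $\zeta\ge0$ with at most $24k$ nonzero entries such that*

$$\zeta-\mathbf 1_U\in V,\qquad\|\zeta-\mathbf 1_U\|_M\le6n\sqrt{q/k}.$$

*Proof* Put $n_j=n/2^j$ and $\zeta^0=\mathbf 1_U$. We maintain $\zeta^j-\mathbf 1_U\in V$, $0\le\zeta^j\le8n/n_j$ and $|\operatorname{supp}\zeta^j|\le n_j$. We stop when $n_j\le24k$.

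Suppose that $n_j>24k$, and let $I=\operatorname{supp}\zeta^j$. The principal submatrix $M_{II}$ has trace at most $qn_j$, so at most $n_j/4$ of its eigenvalues exceed $4q$. Consider the vectors $\zeta\in[0,8n/n_j]^I$ for which $\zeta-\zeta^j$ lies in $V$ and is orthogonal to the corresponding eigenvectors. They form a nonempty polytope. Let $\zeta^{j+1}$ be a vertex.

At most $3k+n_j/4$ entries of this vertex lie strictly between the bounds. Its entries sum to $|U|\le n$, so at most $n_j/8$ equal the upper bound. Its support therefore has size at most $n_j/2$. Moreover,

$$\|\zeta^{j+1}-\zeta^j\|_M^2\le4q\,\|\zeta^{j+1}-\zeta^j\|_\infty\|\zeta^{j+1}-\zeta^j\|_1\le64qn^2/n_j.$$

The norms of the steps sum to at most $8n\sqrt{q/(24k)}/(1-2^{-1/2})\le6n\sqrt{q/k}$. □

*Proof of Theorem 3* Set

$$k=\lceil(2160\,n\log n)^{2/3}\rceil,\qquad\rho=\frac k{4\log n},\qquad T=\Big\lfloor\frac n{104k}\Big\rfloor.$$

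Then $T$ has order $n^{1/3}/\log^{2/3}n$. For large $n$,

$$T\ge1,\qquad k\ge2T+4,\qquad \frac k2>\frac{4n}k+1,\qquad\rho\ge\frac{540n}{\sqrt k}.\tag{10}$$

We may assume that the method makes exactly $T$ calls $(Q_\tau,b_\tau)$. If the answer to call $\tau$ is $x_\tau$, put

$$y_\tau=b_\tau-Q_\tau x_\tau,\qquad H_\tau=\{x:\langle y_\tau,x-x_\tau\rangle\le0\}.$$

This answer is valid for every polytope $K$ with $x_\tau\in K\subset H_\tau$. Define the slack

$$\sigma_\tau(p,U)=\langle y_\tau,x_\tau-p\rangle-\sum_{i\in U}|y_{\tau,i}|.$$

It is nonnegative exactly when $p+\mathbb B(U)\subset H_\tau$.

**The invariant.** After $t$ calls we have a polytope $K_t$, a hidden point $p$, an index set $U$ and numbers $\mu_1,\dots,\mu_t\ge0$ with the following properties.

1. We have $|U|\ge n-26kt$, and $p$ is $6\cdot\mathbf 1$ plus $t$ vectors $\rho e_i$ with $i\notin U$.
2. The polytope $K_t$ is the convex hull of $\mathbf 1$ and $t$ further points. These points are nonnegative, have $\ell_1$-norm at most $8n$, and are at most $2$ on $U$.
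3. For $\tau\le t$, we have $x_\tau\in K_t\subset H_\tau$, $\sigma_\tau(p,U)\ge0$, and $|y_{\tau,i}|\le\mu_\tau$ for $i\in U$.
4. The potential satisfies
$$\Pi(p,U):=\sum_{\tau\le t,\ \mu_\tau>0}\exp\Big(-\frac{\sigma_\tau(p,U)}{\rho\mu_\tau}\Big)\le\frac tT.$$

Initially $K_0=\{\mathbf 1\}$, $p=6\cdot\mathbf 1$ and $U=\{1,\dots,n\}$. Let $t<T$, and let $(Q,b)$ be the next call.

**Step 1: a truncated metric.** Let $L=\operatorname{span}(K_t\cup\{p\})$, so that $\dim L\le T+1$. Define $Q'\succeq0$ on $\mathbb R^U$ by

$$u^TQ'u=\min_{l\in L}\|u+l\|_Q^2.$$

Let $\lambda$ be the $2k$-th largest eigenvalue of $Q'$. Obtain $M$ from $Q'$ by lowering all larger eigenvalues to $\lambda$. Then

$$\|u+l\|_Q\ge\|u\|_M\qquad(u\in\mathbb R^U,\ l\in L).\tag{11}$$

Let $\mathcal C\subset U$ index the $k$ largest diagonal entries of $M$, and let $q$ be the smallest of these entries. Put $U'=U\setminus\mathcal C$. Since $2k\lambda\le\operatorname{tr}M\le k\lambda+nq$, we have

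$$\lambda\le nq/k.\tag{12}$$

**Step 2: two spikes.** Call $i\in\mathcal C$ *safe* if $\Pi(p+\rho e_i,U')\le\Pi(p,U)$. We show that at least half of $\mathcal C$ is safe.

For $\mu_\tau>0$, put $d_{\tau i}=|y_{\tau,i}|/\mu_\tau\in[0,1]$, and let $\bar d_\tau$ be its mean over $i\in\mathcal C$. Let $\Pi_\tau$ be the $\tau$-th term of $\Pi(p,U)$. Using $k/\rho\ge4$ and $e^d\le1+2d$ on $[0,1]$, we obtain

$$\Pi(p+\rho e_i,U')\le\sum_\tau\Pi_\tau e^{-4\bar d_\tau}(1+2d_{\tau i}).$$

By Markov's inequality, $\sum_\tau\Pi_\tau e^{-4\bar d_\tau}d_{\tau i}$ is at most twice its mean for at least half of the indices $i\in\mathcal C$. These indices are safe, because $e^{-4d}(1+4d)\le1$.

For a safe $i$, all the slacks $\sigma_\tau(p+\rho e_i,U')$ are nonnegative. When $\mu_\tau>0$, this follows from $\Pi\le1$. When $\mu_\tau=0$, the slack has not changed.

Fix a safe $i$. We have $\sum_jM_{ij}^2\le\lambda M_{ii}$. By (12), at most $4n/k$ indices $j\in\mathcal C$ satisfy $M_{ij}^2>M_{ii}M_{jj}/4$. (If $q=0$, then $M=0$ and there are none.) By (10), some safe $j\ne i$ is not among them. For this pair,

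$$\|\xi e_i+\xi'e_j\|_M^2\ge\frac q2(\xi^2+\xi'^2)\ge\frac q4(\xi-\xi')^2\qquad(\xi,\xi'\in\mathbb R).\tag{13}$$

Put $p^0=p+\rho e_i$, $p^1=p+\rho e_j$ and $\Delta=(p^1-p^0)/3$.

**Step 3: the decoys.** Let $V\subset\mathbb R^{U'}$ consist of the vectors orthogonal to

$$\mathbf 1,\quad b,\quad y_1,\dots,y_t,\quad QL,\quad Qe_i,\quad Qe_j,$$

and to the top $2k$ eigenvectors of $Q'$. Its codimension is at most $2k+2T+4\le3k$. Apply Lemma 5 on $U'$, and set

$$z=5(\zeta-\mathbf 1_{U'}),\qquad\nu=30n\sqrt{q/k}.$$

Then $\|z\|_M\le\nu$. By (12), also $\|\beta\|_M\le\nu$ for every $\beta\in\mathbb B(U')$. Since $z$ is orthogonal to $QL$ and to the top eigenvectors,

$$z^TQu=z^TQ'u=z^TMu\qquad(u\in\mathbb R^U).\tag{14}$$

Define

$$D_0=p^0+\Delta+z+\mathbb B(U'),\qquad D_1=p^1-\Delta+z+\mathbb B(U')=D_0+\Delta.$$

Both sets lie in every earlier halfspace $H_\tau$. Indeed, $p^0+\Delta$ and $p^1-\Delta$ lie on the segment $[p^0,p^1]$, the indices $i,j$ are safe, and $z\perp y_\tau$.

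The points of $D_0\cup D_1$ are nonnegative and are at most $2$ on $U'\setminus\operatorname{supp}\zeta$. Since $z\perp\mathbf 1$, their $\ell_1$-norm is at most $7n+\rho T\le8n$.

**Step 4: one of the two choices hides the point.** For $a\in\{0,1\}$, let $x^a$ minimize $\frac12x^TQx-b^Tx$ over $\operatorname{conv}(K_t\cup D_a)$, and put $y^a=b-Qx^a$. Write

$$x^a=(1-\theta_a)\kappa^a+\theta_aP^a,\qquad\kappa^a\in K_t,\quad P^a\in D_a,\quad\theta_a\in[0,1].$$

Let $\beta^a\in\mathbb B(U')$ be the box component of $P^a$. We claim that

$$\langle y^0,z+\Delta\rangle\ge0\quad\text{or}\quad\langle y^1,z-\Delta\rangle\ge0.\tag{15}$$

By the definition of $V$ and (14),

$$-\langle y^a,z\rangle=z^TQx^a=\theta_a\,z^TM(z+\beta^a)\le2\theta_a\nu^2.$$

If (15) fails, it follows that

$$\langle y^0,\Delta\rangle<2\theta_0\nu^2,\qquad-\langle y^1,\Delta\rangle<2\theta_1\nu^2.\tag{16}$$

The point $x^1-\theta_1\Delta$ is feasible for problem $0$, and $x^0+\theta_0\Delta$ is feasible for problem $1$. The two optimality conditions give

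$$\|x^1-x^0\|_Q^2=\langle y^0,x^1-x^0\rangle+\langle y^1,x^0-x^1\rangle\le\theta_1\langle y^0,\Delta\rangle-\theta_0\langle y^1,\Delta\rangle.$$

If $\theta_0=\theta_1=0$, this forces $y^0=y^1$, contradicting (16). Otherwise (16) yields

$$\|x^1-x^0\|_Q^2<4\theta_0\theta_1\nu^2\le(\theta_0+\theta_1)^2\nu^2.\tag{17}$$

On the other hand, modulo $L$ the vector $x^1-x^0$ equals

$$\frac\rho3\big[(\theta_1-2\theta_0)e_i+(2\theta_1-\theta_0)e_j\big]+\theta_1(z+\beta^1)-\theta_0(z+\beta^0).$$

The two coefficients in the bracket differ by $\theta_0+\theta_1$. By (11), (13) and the last inequality in (10),

$$\|x^1-x^0\|_Q\ge(\theta_0+\theta_1)\Big(\frac{\rho\sqrt q}6-2\nu\Big)\ge(\theta_0+\theta_1)\nu.$$

This contradicts (17) and proves (15).

**Step 5: the answer.** Choose $a$ for which the corresponding inequality in (15) holds. Answer $x_{t+1}=x^a$, set $K_{t+1}=\operatorname{conv}(K_t\cup\{P^a\})$, and replace $p$ by $p^a$.

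By optimality, $K_t\cup D_a\subset H_{t+1}$. We have $p^0+\mathbb B(U')=D_0-(z+\Delta)$ and $p^1+\mathbb B(U')=D_1-(z-\Delta)$. Thus (15) gives $\sigma_{t+1}(p^a,U')\ge0$.

Form the new $U$ from $U'$ by deleting $\operatorname{supp}\zeta$, and then deleting the $k$ remaining indices with the largest values of $|y^a_l|$. At most $26k$ indices have been deleted in this round. Let $\mu_{t+1}$ be the maximum of $|y^a_l|$ on the new $U$.

Deleting indices can only increase slacks, and the last deletion gives $\sigma_{t+1}\ge k\mu_{t+1}$. The new term in the potential, if there is one, is at most $e^{-k/\rho}=n^{-4}\le1/T$. Together with Steps 2 and 3, this restores properties 1–4.

**Step 6: two indistinguishable instances.** After $T$ calls, $|U|\ge3n/4$. By property 3, all answers are valid both for $K_T$ and for $K'=\operatorname{conv}(K_T\cup\{p\})$. Both polytopes satisfy the inclusions in the theorem, and the method returns the same point $x$ for both.

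If $x\notin K_T$, or if $x$ has a zero coordinate, its error for $K_T$ is infinite. Otherwise, let $x'=(x+p)/2\in K'$. On $U$ we have $x_l\le2$ and $p_l=6$, so $x'_l\ge2x_l$. Elsewhere $x'_l\ge x_l/2$. The error for $K'$ is therefore at least

$$\sum_l\log\frac{x'_l}{x_l}\ge\Big(\frac{3n}4-\frac n4\Big)\log2>\frac n3.$$

The same comparison, applied to the minimizer over $K_T$, separates the two optimal values. □
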